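# Ascent steps can stall the exchange method with refined subproblems for convex semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exchange method of Gomoto, Yamashita, Okuno and Hayashi changes the traditional exchange method in two ways. It refines each constraint by a quadratic model in the index, and it adds the indices obtained from the active ones by a gradient ascent step. We show that the second change can make the method far slower than the traditional one, already with two variables, a scalar index and affine constraints.

For strongly convex objectives, a fixed model constant $L$, and new indices attaining at least half the maximal violation, the worst-case number of iterations at tolerance $\gamma$ is $\Theta(1/\gamma)$. The lower bound holds however the violated indices are chosen. It is attained on problems that the traditional method, adding a most violated index, solves in two iterations. For strictly convex objectives, convergence can be arbitrarily slow.

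We also give an explicit linear semi-infinite program, of degree six in the index, on which the method never terminates at small tolerances when it adds a most violated index. This happens for an interval of values of $L$ and, for each of them, an open set of initial indices. Finally, among convex differentiable objectives with at most one unconstrained minimizer, we determine exactly those for which termination is guaranteed.

## 1 Introduction

A semi-infinite program (SIP) imposes infinitely many constraints on finitely many variables. We consider the convex SIP

$$\underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x,t)\le 0\quad\forall t\in T. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $T\subset\mathbb R^m$ is a polytope, $f$ is convex and differentiable, and $g$ is continuously differentiable and convex in $x$. We write $f^*$ for the optimal value and put $G(x):=\max_{t\in T}g(x,t)$.

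The traditional exchange method solves the problem $\mathrm{SP_{ex}}(E)$ obtained by replacing $T$ with a finite set $E$. It then deletes the indices with zero multipliers and adds a violated index. Gomoto, Yamashita, Okuno and Hayashi [6] (see also [9]) fix $L>0$ and use instead the subproblem $\mathrm{SP_{new}}(E)$, whose constraints are $\hat g(x,t)\le0$ $(t\in E)$, where

$$\hat g(x,t):=\max_{s\in T}\Big\{g(x,t)+\nabla_tg(x,t)^\top(s-t)-\frac L2\|s-t\|^2\Big\}. \tag{1.2}$$

Their algorithm also adds the projected gradient ascent step from every active index. They prove finite termination for strictly convex $f$ and every tolerance $\gamma>0$. Since the refined subproblem is tighter, they expect fewer iterations than with the traditional method. They leave open how far the assumptions can be relaxed and how $L$ should be chosen.

Convergence of cutting-plane methods that delete constraints goes back to Topkis [12] and to Eaves and Zangwill [4]. For strongly convex objectives and affine constraints, Oustry and Cerulli [10] prove an $O(1/k)$ rate that allows deletions and inexact separation. Under nondegeneracy assumptions, derivatives with respect to the index are known to be useful. Flinth, de Gournay and Weiss [5] combine exchange steps with gradient steps, and Seidel and Küfer [11] obtain quadratic convergence.

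The standard lower bounds for related methods need a growing dimension [8, 13], or concern the Frank–Wolfe method without reoptimization [2]. The nonconvergence example of [7] rests on a poor choice of violated indices. We know of no earlier lower bound that isolates the effect of the ascent step.

In this paper we prove the following about the algorithm of [6]. The constructions have $n=2$, $m=1$ and $g$ affine in $x$.

1. For strongly convex $f$ and fixed $L$, the worst-case iteration count is $\Theta(1/\gamma)$ when each new index attains at least half the maximal violation. No rule for choosing the violated index improves this order. On the same problems, two iterations suffice if the ascent step is omitted and a most violated index is used.
2. With the half-maximal rule, one fixed strongly convex problem needs $\Omega(1/(\gamma\log^2(1/\gamma)))$ iterations. For strictly convex $f$ there is no general rate.
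3. For linear $f$ the algorithm can fail to terminate on polynomial data, even when $L$ is the exact Lipschitz constant of $\nabla_tg$ and a most violated index is used.
4. If $f$ has at most one unconstrained minimizer, termination is guaranteed if and only if $f$ is not constant on any line segment.

The problems in items 1 and 2 depend on $L$ and have a specified initial index set. To build them we prescribe a trajectory and interpolate the data, a technique used for other algorithms in [1, 3]. The mechanism is specific to the ascent step. Two active indices climb in such a way that the iterate jumps from side to side. Each newly added violated index is therefore inactive at the next iterate and is deleted at once.

Section 2 states the algorithm and gives upper bounds. Section 3 proves the lower bounds, and Section 4 treats the polynomial problem. Section 5 contains closing remarks.

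## 2 The algorithm and some of its properties

We use the assumptions of [6] other than strict convexity.

**Assumption A**

(i) *There is an $\bar x\in X$ with $G(\bar x)<0$.*

(ii) *The map $\nabla_tg(x,\cdot)$ is $L$-Lipschitz for $x=\bar x$ and for some optimum $x=x^*$.*

(iii) *The function $\hat g(\cdot,t)$ is convex for every $t\in T$.*

Condition (iii) is automatic when $g$ is affine in $x$. Let $P_T$ denote the projection onto $T$.

**Algorithm 1** ([6, Algorithm 1])

**Step 0:** Given $\gamma>0$ and a finite $E_0\subset T$, let $v^0$ solve $\mathrm{SP_{new}}(E_0)$. Put $r:=0$.

**Step 1:** Stop if $G(v^r)\le\gamma$. Otherwise take any $t^r_{\rm new}\in T$ with $g(v^r,t^r_{\rm new})>\gamma$, and put
$$\overline E_{r+1}:=E_r\cup\{P_T(t+\tfrac1L\nabla_tg(v^r,t))\mid t\in E_r\}\cup\{t^r_{\rm new}\}.$$

**Step 2:** Compute a solution $v^{r+1}$ of $\mathrm{SP_{new}}(\overline E_{r+1})$ and its Lagrange multipliers.

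**Step 3:** Let $E_{r+1}$ consist of the indices with nonzero multipliers. Increase $r$ by one and go to Step 1.

We call the elements of the middle set in Step 1 the *ascent indices*. Let $N(\gamma)$ be the value of $r$ at termination. A run is *greedy* if
$$g(v^r,t^r_{\rm new})\ge\tfrac12G(v^r) \tag{2.1}$$
at each iteration. Choosing a most violated index, as in the experiments of [6], gives a greedy run.

Let $M>0$ be a common Lipschitz constant of the functions $g(\cdot,t)$ on $X$. Let $\Lambda>0$ satisfy $\Lambda\ge(f(\bar x)-f^*)/|G(\bar x)|$. The next proposition adapts known arguments [6, 10, 12]. We include it because our examples show that both parts are sharp. Throughout, a segment has distinct endpoints.

**Proposition 2.1** *Suppose that Assumption A holds.*

(a) *If $f$ is not constant on any segment in $X$, then every run terminates.*

(b) *If $f$ is strongly convex with modulus $\mu$, then every greedy run has $N(\gamma)\le1+8\Lambda M^2/(\mu\gamma)$.*

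**Proof** By A(ii), $\hat g(x,t)\le G(x)$ for $x\in\{\bar x,x^*\}$. Hence multipliers exist and $f(v^r)\le f^*$. Only indices with zero multipliers are deleted, so $v^r$ solves $\mathrm{SP_{new}}(E_r)$. The point $v^{r+1}$ is feasible for that problem, and $g(v^{r+1},t^r_{\rm new})\le\hat g(v^{r+1},t^r_{\rm new})\le0$. Therefore
$$\nabla f(v^r)^\top(v^{r+1}-v^r)\ge0,\qquad M\|v^{r+1}-v^r\|\ge g(v^r,t^r_{\rm new})>\gamma. \tag{2.2}$$

(a) In an infinite run, $f(v^r)$ is nondecreasing and bounded. An accumulation point $(v,v')$ of $(v^r,v^{r+1})$ then satisfies $v\ne v'$, $f(v)=f(v')$ and $\nabla f(v)^\top(v'-v)\ge0$. By convexity, $f$ is constant on $[v,v']$, a contradiction.

(b) Put $\delta_r:=f^*-f(v^r)$ and $K:=\mu/(2M^2)$. For $r<N(\gamma)$, the convex combination of $v^r$ and $\bar x$ with weights proportional to $|G(\bar x)|$ and $G(v^r)$ is feasible. This gives $\delta_r\le\Lambda G(v^r)$. By (2.1), (2.2) and strong convexity,
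$$\delta_r-\delta_{r+1}\ge K\max\{\gamma,\delta_r/(2\Lambda)\}^2 .$$
While $\delta_{r+1}>0$ it follows that $1/\delta_{r+1}\ge1/\delta_r+K/(4\Lambda^2)$. So at most $1+2\Lambda/(K\gamma)$ iterates have $\delta_r>2\Lambda\gamma$. Each later iteration lowers $\delta_r$ by at least $K\gamma^2$, so at most $2\Lambda/(K\gamma)$ iterations follow. ∎

In the constructions below, $T$ is an interval and $x=(y,z)\in\mathbb R^2$. Subscripts $y,z,t$ denote partial derivatives. Maximizing over $s\in\mathbb R$ in (1.2) gives
$$\hat g(x,t)\le g(x,t)+\frac{g_t(x,t)^2}{2L},\quad\text{with equality if } t+g_t(x,t)/L\in T. \tag{2.3}$$
We identify the solutions of subproblems by the following lemma.

**Lemma 2.2** *Let $c_1,\dots,c_p$ be convex functions, and let $v\in\operatorname{int}X$ satisfy $c_1(v)=c_2(v)=0$ and $c_i(v)<0$ for $i\ge3$. Suppose that $\nabla c_1(v)=(s_1,-1)$ and $\nabla c_2(v)=(-s_2,-1)$, where $s_1,s_2>0$ and*
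$$|f_y(v)|<\min\{s_1,s_2\}f_z(v).$$
*Then $v$ is the unique minimizer of $f$ over $\{x\in X\mid c_i(x)\le0\ \forall i\}$. The multipliers are unique, and are positive exactly for $i=1,2$.*

**Proof** The KKT conditions at $v$ have the unique solution
$$\lambda_1=\frac{s_2f_z-f_y}{s_1+s_2}>0,\qquad\lambda_2=\frac{s_1f_z+f_y}{s_1+s_2}>0,\qquad\lambda_i=0\quad(i\ge3).$$
A feasible $x$ satisfies $\nabla c_i(v)^\top(x-v)\le0$ for $i=1,2$. If $x\ne v$, one of these inequalities is strict, since the two gradients span $\mathbb R^2$. Hence $f(x)-f(v)\ge-\sum_{i=1}^2\lambda_i\nabla c_i(v)^\top(x-v)>0$. ∎

## 3 Lower bounds on the number of iterations

In this section $X=[-1,1]^2$ and $T=[-6,6]$. We call (1.1) a *wedge problem* if $g$ is affine in $x$, the function $g_t(x,\cdot)$ is $1$-Lipschitz for every $x\in X$, and
$$G(y,z)=|y|-z .$$
For $L\ge1$, each refined subproblem of a wedge problem is a relaxation of (1.1) and is at least as tight as the traditional subproblem [6, Proposition 2.4].

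**Theorem 3.1** *Let $L\ge1$. Each of the following holds for a suitable wedge problem satisfying Assumption A and a suitable two-point set $E_0$.*

(a) *Let $f=\frac12(y^2+z^2)+z$, and let $0<\gamma\le10^{-10}/L^2$ be given. Every run has $N(\gamma)\ge10^{-8}/(L\gamma)$.*

(b) *For the same $f$, with the problem and $E_0$ independent of $\gamma$, every greedy run has $N(\gamma)\ge1/(5000\,\gamma\log^2(1/\gamma))$ for all sufficiently small $\gamma$.*

(c) *Let a sequence $\theta_r\in(0,1/8)$ with $\theta_r\to0$ be given. For a suitable strictly convex $f$, every iterate of every greedy run satisfies $G(v^r)>\theta_r$.*

(d) *Let $f=z$. No greedy run with $\gamma\le1/8$ terminates.*

*In all four cases, suppose instead that the ascent indices are omitted and a most violated index is chosen. Then $N(\gamma)\le2$ for every $\gamma>0$, with either $\mathrm{SP_{ex}}$ or $\mathrm{SP_{new}}$.*

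The problems in (a) and (b) have $\mu=1$, $M=\sqrt2$ and $\Lambda=3/2$. Proposition 2.1 bounds their greedy runs by $1+24/\gamma$, so the order $1/\gamma$ is exact for each fixed $L\ge1$. We have not optimized the constants.

### 3.1 Construction of the problems

Let $\varepsilon:=1/400$. The objective is either $f=\varphi(y)+z+z^2/2$, with $\varphi$ even, differentiable, strictly convex and $\varphi(0)=0$, or $f=z$, in which case we set $\varphi:=0$. In both cases $f\ge z$ and $f(0,0)=0$.

The constraint is built from the following data:

- functions $h,\sigma\in C^2[0,6]$ that vanish at $0$ and are positive elsewhere;
- a number $t_0\in(0,1/2]$;
- amplitudes $1/8\ge\alpha_0\ge\alpha_1\ge\cdots>0$.

We first require
$$0\le Lh'\le\varepsilon,\qquad0\le\sigma'\le\varepsilon,\qquad|\sigma''|\le\varepsilon. \tag{3.1}$$
Put $h_r:=h(t_r)$ and $t_{r+1}:=t_r-h_r$. By (3.1), $t_r\downarrow0$ and $(1-\varepsilon)h_r\le h_{r+1}\le h_r$. Let $\alpha(t):=\alpha_r$ on $(t_{r+1},t_r]$ and $\alpha(t):=\alpha_0$ on $(t_0,6]$. Define
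$$\beta(t):=-L\int_0^th(u)\,du,\qquad s_r:=\sigma(t_r)-h_r\sigma'(t_r).$$
The remaining requirements are
$$\alpha\sigma\le\varepsilon h^2\quad\text{and}\quad\alpha\sigma'\le\varepsilon h\qquad\text{on }(0,6], \tag{3.2}$$
$$|\beta(t_r)|\le\alpha_r/8,\qquad s_r>0,\qquad\varphi'(\alpha_r)\le s_r/2\qquad(r\ge0). \tag{3.3}$$

The intended iterates are $w^r:=(y_r,z_r)$, where
$$y_r:=(-1)^r\alpha_r,\qquad z_r:=\beta(t_r)+Lh_r^2/2 .$$
By (3.1), $|\beta(t)|\ge(L^2/\varepsilon)\int_0^thh'\ge Lh(t)^2$. Together with (3.3), this gives
$$-\alpha_r/8\le z_r<0. \tag{3.4}$$
Moreover,
$$z_{r+1}-z_r\ge Lh_rh_{r+1}+\tfrac L2(h_{r+1}^2-h_r^2)\ge(1-2\varepsilon)Lh_r^2\ge h_r^2/2. \tag{3.5}$$

Let $S(u):=3u^2-2u^3$, so that $|S'|\le3/2$ and $|S''|\le6$ on $[0,1]$. Define $Y:=y_0$ on $[t_0,6]$ and
$$Y(t):=y_{r+1}+(y_r-y_{r+1})\,S\big((t-t_{r+1})/h_r\big)\qquad(t_{r+1}\le t\le t_r).$$
Then $Y$ is continuously differentiable on $(0,6]$, with $Y(t_r)=y_r$ and $Y'(t_r)=0$.

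Put $B_\pm:=\beta\mp\sigma Y$, with $B_\pm(0):=0$. Let $\chi:=0$ on $[0,1]$ and $\chi(t):=S((t-1)/5)$ on $[1,6]$. For $t\in[0,6]$ define
$$a(\pm t):=\pm\big((1-\chi(t))\sigma(t)+\chi(t)\big),\qquad b(\pm t):=(1-\chi(t))B_\pm(t).$$
The constraint function is
$$g(y,z,t):=a(t)y+b(t)-z. \tag{3.6}$$

**Lemma 3.2** *Under (3.1)–(3.3), the functions $a$ and $b$ have $\frac12$-Lipschitz derivatives on $T$. They satisfy $|a'|\le1$, $b\le0$, $|a|<1$ on $(-6,6)$, and*
$$a(\pm6)=\pm1,\qquad b(\pm6)=a'(\pm6)=b'(\pm6)=0.$$
*Hence (3.6) defines a wedge problem. Assumption A holds with $\bar x=(0,1)$ and the unique optimum $x^*=(0,0)$.*

**Proof** Since $h\le h_r$ on $[t_{r+1},t_r]$, away from the nodes $t_r$ we have
$$|Y|\le\alpha,\qquad|Y'|\le3\alpha/h,\qquad|Y''|\le12\alpha/h^2 .$$
By (3.1) and (3.2),
$$B_\pm\le-Lh^2+\varepsilon h^2\le0,\qquad|B_\pm'|\le(L+4\varepsilon)h,$$
$$|B_\pm''|\le|\beta''|+|\sigma''Y|+2|\sigma'Y'|+|\sigma Y''|\le(1+1+6+12)\varepsilon=0.05 .$$
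Thus $B_\pm$ is continuously differentiable on $[0,6]$, $B_\pm'(0)=0$, and $B_\pm'$ is $0.05$-Lipschitz. In particular $|B_\pm'|\le0.3$ and $|B_\pm|\le0.9$.

We have $|\chi'|\le0.3$, $|\chi''|\le0.24$ and $0\le\sigma\le6\varepsilon$. The functions $a$ and $b$ are continuously differentiable, also at $0$, and almost everywhere
$$|b''|\le0.05+2(0.3)(0.3)+(0.24)(0.9)<\tfrac12,\qquad|a''|\le1.6\varepsilon+0.24<\tfrac12 .$$
Also $|a'|\le\varepsilon+0.3$. The bound on $|a|$ and the values at $\pm6$ follow from the definition of $\chi$. They give $G=|y|-z$. The origin is the unique optimum because $f\ge z\ge|y|$ on the feasible set. ∎

### 3.2 The iterates with and without ascent indices

We first show that Algorithm 1 follows the intended trajectory.

**Proposition 3.3** *Assume (3.1)–(3.3) and let $E_0=\{\pm t_0\}$. Suppose that Algorithm 1 reaches iteration $r$ and that (2.1) held at all earlier iterations. Then $v^r=w^r$ and $E_r=\{\pm t_r\}$. In particular,*
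$$\alpha_r<G(v^r)\le9\alpha_r/8 .$$

**Proof** For $0<t\le1$ we have $g(x,\pm t)=\beta(t)\pm\sigma(t)(y-Y(t))-z$. Therefore
$$g_t(x,\pm t_r)=\mp Lh_r+\sigma'(t_r)(y-y_r). \tag{3.7}$$
For $x\in X$ this has absolute value less than $1$, so equality holds in (2.3):
$$\hat g(x,\pm t_r)=z_r-z\pm s_r(y-y_r)+\frac{\sigma'(t_r)^2}{2L}(y-y_r)^2. \tag{3.8}$$
Both functions vanish at $w^r$, with gradients $(\pm s_r,-1)$. By (3.3) and (3.4), $|f_y(w^r)|\le s_r/2<s_rf_z(w^r)$. Lemma 2.2 gives $v^0=w^0$.

Suppose that $v^r=w^r$ and $E_r=\{\pm t_r\}$. By (3.7), the ascent indices are $\pm t_{r+1}$. By Lemma 2.2, it suffices to show that the other constraints of $\mathrm{SP_{new}}(\overline E_{r+1})$ hold strictly at $w^{r+1}$.

For the old indices, use (3.2), (3.5), (3.8) and $|y_{r+1}-y_r|\le2\alpha_r$ to get
$$\hat g(w^{r+1},\pm t_r)\le(-\tfrac12+2\varepsilon+2\varepsilon^2)h_r^2<0 .$$

Now let $t:=t^r_{\rm new}$. From $b\le0$, (2.1) and (3.4) we get $a(t)y_r\ge\alpha_r/2+z_r\ge3\alpha_r/8$. Since $y_r$ and $y_{r+1}$ have opposite signs, $a(t)y_{r+1}\le-3\alpha_{r+1}/8$. For $s\in T$ and $u:=s-t$, Lemma 3.2 gives
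$$b(t)+b'(t)u-\tfrac14u^2\le b(s)\le0,\qquad a'(t)y_{r+1}u-\tfrac14u^2\le\alpha_{r+1}^2 .$$
We add these inequalities and use $L\ge1$, (3.4) and $\alpha_{r+1}\le1/8$:
$$\hat g(w^{r+1},t)\le a(t)y_{r+1}+\alpha_{r+1}^2-z_{r+1}\le-\alpha_{r+1}/8<0 .$$
This completes the induction. The bounds on $G(v^r)=\alpha_r-z_r$ follow from (3.4). ∎

The proof treats each new index separately. Adding any finite number of indices satisfying (2.1) therefore leaves the iterates unchanged.

**Proposition 3.4** *For the same problem and $E_0$, omit the ascent indices and choose a most violated index. With either kind of subproblem, the method stops at some $r\le2$. If it reaches $r=2$, then $v^2=x^*$.*

**Proof** By Lemma 2.2 the first subproblem has a unique solution. It is $w^0$ for $\mathrm{SP_{new}}$ and $(y_0,\beta(t_0))$ for $\mathrm{SP_{ex}}$. The origin is feasible for every subproblem, so every iterate satisfies $z\le f\le0$. By Lemma 3.2, $\hat g(x,\pm6)=g(x,\pm6)=\pm y-z$.

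Since $y_0>0$, the first new index is $6$. Its multiplier at $v^1$ is positive, for otherwise $v^1$ would solve the first subproblem and equal $v^0$. So this index is kept, and $v^1$ satisfies $y=z\le0$. If the method does not stop there, then $y<0$ and the next new index is $-6$. Hence $v^2$ satisfies $|y|\le z\le0$. ∎

### 3.3 Proof of Theorem 3.1

The last assertion follows from Proposition 3.4 once the data are chosen.

For (a) and (b), take $\varphi(y)=y^2/2$, $\sigma:=h$ and $\alpha_r:=\varepsilon h_r/2$. Under (3.1) we have $\alpha\le\varepsilon h$ and $s_r\ge h_r/2$. This gives (3.2) and the last two conditions in (3.3). It remains to ensure (3.1) and $|\beta(t_r)|\le\varepsilon h_r/16$.

(a) Take
$$h(t):=\kappa t,\qquad\kappa:=24L\gamma/\varepsilon^2,\qquad t_0:=\varepsilon/(8L).$$
The bound on $\gamma$ gives $L\kappa\le\varepsilon$, so (3.1) holds. Also $|\beta(t_r)|=Lt_rh_r/2\le\varepsilon h_r/16$.

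Here $\alpha_r=\frac32\gamma(1-\kappa)^r$, so $G(w^r)\le\frac{27}{16}\gamma<2\gamma$. Every index allowed by Step 1 at $w^r$ thus satisfies (2.1). By induction, Proposition 3.3 applies to every run. Termination requires $\alpha_r<\gamma$, hence $1-r\kappa<2/3$. Therefore
$$N(\gamma)>\frac1{3\kappa}=\frac{\varepsilon^2}{72L\gamma}>\frac{10^{-8}}{L\gamma}.$$

(b) Take
$$h(t):=\kappa e^{-1/t},\qquad\kappa:=\varepsilon/(5L),\qquad t_0:=\varepsilon/(16L).$$
The first two derivatives of $e^{-1/t}$ are at most $5$ in absolute value, so (3.1) holds. Also $|\beta(t_r)|\le Lt_rh_r\le\varepsilon h_r/16$.

Put $\ell:=\log(\varepsilon\kappa/(2\gamma))\le\log(1/\gamma)$, and let $\gamma$ be so small that $\ell>1+1/t_0$. Termination requires $\alpha_r<\gamma$, that is, $t_r<1/\ell$. So the intervals $[t_{r+1},t_r]$ with $r<N(\gamma)$ cover $J:=[1/\ell,1/(\ell-1)]$, whose length exceeds $\ell^{-2}$. Any of these intervals that meets $J$ has length
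$$h_r\le2h_{r+1}\le2\kappa e^{1-\ell}=4e\gamma/\varepsilon<5000\gamma .$$
This gives the stated bound.

(c) Take $h(t):=\varepsilon t/L$, $\sigma:=\varepsilon h^2$ and $t_0:=1/2$. Then (3.1) holds, and (3.2) holds for all admissible amplitudes. Choose $\alpha_r$ strictly decreasing to $0$ with
$$\max\{\theta_r,4\varepsilon t_r^2\}\le\alpha_r\le1/8 .$$
Then $|\beta(t_r)|=\varepsilon t_r^2/2\le\alpha_r/8$. The numbers $s_r=\varepsilon h_r^2(1-2\varepsilon/L)$ decrease strictly to $0$. We may therefore take $\varphi'$ odd, continuous and strictly increasing with $\varphi'(\alpha_r)=s_r/2$. Now $f$ is strictly convex, (3.3) holds, and Proposition 3.3 gives $G(v^r)>\theta_r$.

(d) Use $h,\sigma,t_0$ from (c), with $\alpha_r\equiv1/8$ and $f=z$. Conditions (3.1)–(3.3) hold, and $G(v^r)>1/8$ for all $r$. ∎

## 4 Nontermination for polynomial data

The data in Section 3 oscillate in step with the algorithm. We now show that the ascent step can create the oscillation by itself. Consider

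$$\begin{aligned}&\underset{|y|\le1/4,\ |z|\le1}{\text{minimize}}&&f(y,z)\\&\text{subject to}&&-\tfrac18\,t(t+y)(1-t^2)^2-z\le0\qquad\forall t\in[-1,1].\end{aligned} \tag{4.1}$$

The main case is $f=z$. More generally, we allow any convex differentiable $f$ on $\mathbb R^2$ with
$$f(y,0)=0,\qquad\nabla f(y,0)=(0,1)\qquad(|y|\le1). \tag{4.2}$$

Write $P(y,t):=t(t+y)(1-t^2)^2/8$, so that $g=-P-z$. The origin is feasible. The index $t=-y/2$ shows that every other feasible point has $z>0$. As $f\ge z$, the origin is the unique optimum. The point $\bar x=(0,1)$ is strictly feasible. Finally,
$$P_{tt}=\tfrac14(1-12t^2+15t^4)+\tfrac12y(5t^3-3t),\qquad\max_{|t|\le1}|P_{tt}|=1+|y| .$$
So Assumption A holds for every $L\ge1$, and $L=5/4$ is the smallest Lipschitz constant valid for all $x\in X$.

**Theorem 4.1** *Let $f$ satisfy (4.2), and let $L=1+d$ with $0<d\le1/4$. There is a nonempty open set of initial pairs $E_0$ for which the following hold on problem (4.1).*

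(a) *For $\gamma=d^2/64$ no run of Algorithm 1 terminates. For $\gamma<d^2/64$ no greedy run terminates.*

(b) *In these runs every subproblem has a unique solution and unique multipliers. The accumulation points of $\{v^r\}$ are the two infeasible points $(\pm d,0)$.*

(c) *If $f=z$, $L=5/4$ and $\gamma=d^2/64=2^{-10}$, then the traditional exchange method with a most violated index stops at some $r\le1$.*

**Proof** Let $\omega>0$ be sufficiently small in terms of $d$ and $f$. Constants in $O(\cdot)$ depend only on $d$. We write $u\simeq w$ for $u=w(1+O(\omega))$.

*The constraints near $\pm1$.* Put $p(y,u):=P(y,1-u)=\frac12(1+y)u^2+O(u^3)$. The functions
$$q:=L-p_u/u,\qquad\psi:=(2Lp-p_u^2)/u^2$$
are polynomials in $(y,u)$, and
$$q=d-y+O(u),\quad\psi=(1+y)(d-y)+O(u),\quad\psi_y=d-1-2y+O(u). \tag{4.3}$$
Let $u>0$ be small and suppose that $0<q(y,u)<L$. Then the ascent index of $1-u$ is $1-u\,q(y,u)/L$, and (2.3) gives
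$$\hat g(x,1-u)=-z-\frac{u^2\psi(y,u)}{2L}. \tag{4.4}$$
Since $P(y,-t)=P(-y,t)$, the mirror statements hold for the index $-1+u$, with $-y$ in place of $y$.

Whenever $0<e\le\omega$, $e/4\le s\le e$ and $0<u\le\omega e$, (4.3) gives
$$\begin{aligned}q(d-s,u)&\simeq s,&\qquad\psi(d-s,u)&\simeq Ls,\\ q(s-d,u)&\simeq2d,&\psi(s-d,u)&\simeq2d(1-d).\end{aligned} \tag{4.5}$$
In particular, $0<q<L$ at these arguments.

*States.* A *state* consists of a sign $\eta$ and numbers $e,\tau,\rho$ with
$$0<e\le\omega,\qquad0<\tau,\rho\le\omega e,\qquad\tau^2\psi(d-e,\tau)=\rho^2\psi(e-d,\rho). \tag{4.6}$$
Its index set and its point are
$$E:=\{\eta(1-\tau),\,-\eta(1-\rho)\},\qquad v=(y,z):=\Big(\eta(d-e),\,-\frac{\tau^2\psi(d-e,\tau)}{2L}\Big).$$
Then $v\in\operatorname{int}X$, $-\omega^2\le z<0$, and both refined constraints of $E$ vanish at $v$.

We check the slope condition of Lemma 2.2. At the arguments in (4.6), we have $0<\psi\le1$ and $\psi_y\le3d-1+O(\omega)\le-1/8$. By (4.4), the two refined constraints have $y$-derivatives of opposite signs, each of absolute value at least $|z|/8$.

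By (4.2) and the continuity of $\nabla f$, we have $0\le f(y,z)-z=o(|z|)$ as $z\to0$, uniformly for $|y|\le1$. Convexity in $y$ then gives $f_y=o(|z|)$ uniformly for $|y|\le1/4$. Also $f_z\to1$. So the slope condition holds at every state, and $v$ is the unique solution of $\mathrm{SP_{new}}(E)$.

*Initial pairs.* Let $K:=2d(1-d)/L$. Consider the open set of positive pairs $(\tau,\rho)$ with
$$\tau<\omega^2/4,\qquad\omega/2<K\rho^2/\tau^2<3\omega/4 .$$
For small $\omega$ these satisfy $\rho<\tau$. For $s\in[\omega/4,\omega]$, (4.5) gives
$$\frac{\tau^2\psi(d-s,\tau)}{\rho^2\psi(s-d,\rho)}\simeq\frac{s\tau^2}{K\rho^2}.$$
This ratio is below $1$ at $s=\omega/4$ and above $1$ at $s=\omega$. Hence $E_0=\{1-\tau,-1+\rho\}$ is the index set of a state.

*The ascent indices form a state.* Suppose that $(E_r,v^r)$ belongs to a state. The remaining estimates involve only $g$, so by symmetry we may assume $\eta=1$. The ascent indices of $1-\tau$ and $-1+\rho$ are $1-\rho'$ and $-1+\tau'$, respectively. By (4.5) and (4.6),
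$$\rho'\simeq\frac{\tau e}L,\qquad\tau'\simeq\frac{2d\rho}L,\qquad\frac{\rho^2}{\tau^2}\simeq\frac{Le}{2d(1-d)}. \tag{4.7}$$
For $s\in[e/4,e]$ it follows that
$$\frac{\tau'^2\psi(d-s,\tau')}{\rho'^2\psi(s-d,\rho')}\simeq\frac{ks}e,\qquad k:=\Big(\frac{1+d}{1-d}\Big)^2\in\Big(1,\frac{25}9\Big].$$
So this ratio equals $1$ at some $e'\in(e/4,e)$, and
$$e'\simeq e/k. \tag{4.8}$$
By (4.7), $\max\{\tau',\rho'\}=O(\sqrt e\,\tau)\le\tau/4\le\omega e'$. Thus $(-1,e',\tau',\rho')$ is a state. Denote its point by $v'=(e'-d,z')$.

*The old indices are inactive at $v'$.* By (4.7), $\rho'\le\tau/2$ and $\tau'\le\rho/2$. Hence (4.4) and (4.5) give
$$2L\,\hat g(v',1-\tau)=\rho'^2\psi(e'-d,\rho')-\tau^2\psi(e'-d,\tau)<0,$$
$$2L\,\hat g(v',-1+\rho)=\tau'^2\psi(d-e',\tau')-\rho^2\psi(d-e',\rho)<0.$$

*The new index is inactive at $v'$.* Write $v^r=(y,z)$, where $y=d-e$. Then
$$G(v^r)\ge g(v^r,-y/2)\ge\tfrac1{32}y^2(1-y^2/4)^2>d^2/34 ,$$
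so the algorithm does not stop. In both cases of (a), the index $t:=t^r_{\rm new}$ satisfies $g(v^r,t)\ge d^2/68$, and so $-P(y,t)\ge d^2/80$. This forces $t=-u$ with $0<u<y$. Since $-P(y,-u)\le ud/8$, it also forces $u\ge d/10$.

Put $w:=d-e'$. As $u\le1/4$,
$$P(-w,-u)=\tfrac18u(u+w)(1-u^2)^2,\qquad|P_t(-w,-u)|\le\tfrac18(2u+w)(1-u^2).$$
From (2.3) and $12uw\ge w^2$ we obtain
$$\hat g(v',t)\le|z'|-\frac{(1-u^2)^2}{128}\big(12u^2+12uw-w^2\big)\le\omega^2-\frac{d^2}{1300}<0 .$$

Lemma 2.2 now shows that $v^{r+1}=v'$ and that $E_{r+1}$ consists of the two ascent indices. By induction the run is infinite. The sign $\eta$ alternates, $e\to0$ by (4.8), and $z\to0$ by (4.6). This proves (a) and (b).

*The traditional method.* Its iterates $v^0$ and $v^1$ satisfy the constraints of $E_0$, so both have $-\omega^2\le z\le0$. The solution $v^0$ is unique, because both initial constraints have nonzero slope in $y$.

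Suppose that the method does not stop at $v^0$. The estimate above shows that a most violated index $t$ has $|t|\ge1/40$. It also has $|t|\le1/8$, because $u(|y|-u)(1-u^2)^2$ decreases on $[|y|/2,|y|]$.

By the uniqueness of $v^0$, the new constraint is active at $v^1$. So the first coordinate of $v^1$ is $-t+O(\omega^2)$. Since $G(y,z)\le y^2/32-z$, we get $G(v^1)\le2^{-11}+O(\omega^2)<\gamma$. This proves (c). ∎

One constraint works for all objectives satisfying (4.2). This determines how far the strict convexity assumption of [6] can be relaxed.

**Theorem 4.2** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with at most one minimizer over $\mathbb R^n$. The following are equivalent.*

(i) *Every run of Algorithm 1 terminates, for every $\gamma>0$, every $E_0$, and every problem with objective $f$ satisfying Assumption A.*

(ii) *The same holds under these restrictions: $T=[-1,1]$; $g$ is affine in $x$ and a polynomial of degree six in $t$; $g_t(x,\cdot)$ is $L$-Lipschitz for all $x\in X$; and a most violated index is chosen.*

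(iii) *The function $f$ is not constant on any segment.*

**Proof** Proposition 2.1(a) gives (iii)⇒(i), and (i)⇒(ii) is immediate.

Suppose that (iii) fails, so that $f$ is constant on $\{c+yu\mid|y|\le1\}$ with $u\ne0$. The vector $w:=\nabla f(c)$ is orthogonal to $u$. It is nonzero, since otherwise the whole segment would consist of minimizers. The tangent plane at $c$ supports $f$ along the segment, so $\nabla f=w$ there.

Use the coordinates $x=c+yu+zw/\|w\|^2$ on the corresponding plane. In these coordinates $f-f(c)$ satisfies (4.2). Let $X$ be the image of the rectangle in (4.1), and extend the constraint of (4.1) affinely to $\mathbb R^n$. The subproblems and their multipliers are those of the planar problem. Theorem 4.1 with $L=5/4$ shows that (ii) fails. ∎

## 5 Conclusion

We determined the worst-case order of the iteration count of the refined exchange method for strongly convex objectives, fixed $L$ and greedy runs. We also characterized the objectives, among those with at most one unconstrained minimizer, for which the method always terminates.

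Tighter subproblems do not guarantee fewer iterations here, because the ascent indices can displace every violated index that the method finds. By Theorem 3.1, multiplying the Lipschitz constant by a fixed safety factor does not remove this effect.

Our examples are degenerate and start from particular initial sets, so they do not conflict with the good performance reported in [6]. They also rely on the immediate deletion of inactive indices. It remains open whether keeping each violated index for a bounded number of iterations improves the worst case, and whether the logarithmic factor in Theorem 3.1(b) can be removed.

## References

[1] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[2] M. D. Canon and C. D. Cullum, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM Journal on Control, 6 (1968), pp. 509–516.

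[3] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization, 20 (2010), pp. 2833–2852.

[4] B. C. Eaves and W. I. Zangwill, *Generalized cutting plane algorithms*, SIAM Journal on Control, 9 (1971), pp. 529–542.

[5] A. Flinth, F. de Gournay and P. Weiss, *On the linear convergence rates of exchange and continuous methods for total variation minimization*, arXiv:1906.09919.

[6] K. Gomoto, N. Yamashita, T. Okuno and S. Hayashi, *A new exchange method with a refined subproblem for solving convex semi-infinite programs*, RIMS Kôkyûroku, 1931 (2015), pp. 184–196.

[7] S. M. Harwood, D. J. Papageorgiou and F. Trespalacios, *A note on semi-infinite program bounding methods*, arXiv:1912.01763.

[8] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proceedings of the 30th International Conference on Machine Learning (2013), pp. 427–435.

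[9] T. Okuno, S. Hayashi, N. Yamashita and K. Gomoto, *An exchange method with refined subproblems for convex semi-infinite programming problems*, Optimization Methods and Software, 31 (2016), pp. 1305–1324.

[10] A. Oustry and M. Cerulli, *Convex semi-infinite programming algorithms with inexact separation oracles*, Optimization Letters, 19 (2025), pp. 437–462.

[11] T. Seidel and K.-H. Küfer, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798.

[12] D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Operations Research, 18 (1970), pp. 404–413.

[13] E. M. Turan, J. Jäschke and R. Kannan, *Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs*, arXiv:2303.00219.
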